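# The Integrality Gap of Minimum-Budget Firefighting: Fractional Cuts over Time and Lift-and-Project

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MinBudget version of the Firefighter problem, an infection spreads through an $n$-node graph, and we must protect a target using as few (non-spreading) vaccinations per time-step as possible. Anshelevich, Chakrabarty, Hate and Swamy studied the natural path LP for this problem. They showed that its integrality gap, measured against the rounded-up LP value, lies between $\Omega(\log n)$ and $O(\sqrt n)$. We prove that the gap is $\Theta(n^{1/4})$. The lower bound holds on undirected graphs and on directed acyclic graphs. The upper bound is a polynomial-time rounding algorithm for all directed graphs.

The gap persists when this LP is strengthened by lift-and-project. At level $r$ of the Sherali–Adams hierarchy it is $\Theta(\min\{n^{1/4},(n/r)^{1/3}\})$ for all $1\le r\le n^{2/5}$. At level $r$ of the Lasserre hierarchy it is $\Omega(n^{1/4}/\sqrt{r+1})$.

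## 1 Introduction

To stop an epidemic that is already under way, one has to build a barrier while the infection is moving towards it. Anshelevich, Chakrabarty, Hate and Swamy [2] call such a barrier a *cut over time*. For ordinary $s$-$t$ cuts, nothing is gained by allowing nodes to be removed fractionally. In this paper we determine, up to a constant factor, how much can be gained for cuts over time.

**Model and the Firefighter problem.** The model is due to Hartnell [8]. An infection starts at a node $s$ and advances by one edge per time-step. In each step we may vaccinate $B$ uninfected nodes, which are immune from then on. MinBudget asks for the least $B$ that keeps the infection away from a node $t$, which cannot itself be vaccinated. The problem is also known as Resource Minimization for Fire Containment.

The LP relaxation of [2] allows fractional vaccinations. It requires that an infection travelling along any $s$-$t$ path meet at least one unit of vaccine in total. Rounding this LP gives a $2\sqrt n$-approximation on general graphs, while on directed layered graphs with $\ell$ layers its gap is $\Theta(\log\ell)$ [2]. This left open whether better rounding could give a polylogarithmic ratio in general.

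In a layered graph, each node is infected at a predetermined time or not at all. In other graphs a vaccination can *delay* the infection, and the delay buys more vaccinations. We show that fractional solutions can be far better at causing delay than integral ones.

*Example 1.* Figure 1 shows parallel lanes leading from $s$ to a large gate $Z$ in front of $t$. Each segment is a group of nodes and takes one step to cross. The infection can change lanes wherever segments share an endpoint. The segments in the bottom lane are too large to be closed in time.

```
        |-----------|-----------|-----------|
  s ->  |-----|-----|-----|-----|-----|-----|  -> Z -> t
        |--|--|--|--|--|--|--|--|--|--|--|--|
```
**Fig. 1.** Each lane is half as fast as the one above it.

Closing one segment costs the infection at most one step, since it can use the two segments underneath. A fractional solution instead spreads its vaccine thinly over the first lane, then over the second, and so on. Every lane takes the same time to treat, and every treated lane halves the speed of a path that avoids the vaccine. The resulting delay is long enough to vaccinate all of $Z$.

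**Our Results.** In Section 3 we turn this example into graphs on which the LP needs budget at most $1$, while every strategy needs budget more than $n^{1/4}/17$. The graphs can be taken undirected, or directed and acyclic. We then show that this is the worst case, by giving an LP-rounding algorithm with ratio $5n^{1/4}+5$. Thus the exponent $1/2$ in [2] can be lowered to $1/4$, and no analysis that compares against the rounded-up LP value can lower it further.

We also find the order of the gap for each integer value of the LP budget, and as a function of the depth $\ell$ of an acyclic graph. The latter is $\Theta(\sqrt\ell)$, so the logarithmic bound for layered graphs does not extend to acyclic graphs.

In Section 4 we ask whether lift-and-project repairs the LP. The first $n^{1/4}$ levels of the Sherali–Adams hierarchy improve the worst-case gap by at most a constant factor. From there up to level $n^{2/5}$, the gap at level $r$ is $\Theta((n/r)^{1/3})$. In the Lasserre hierarchy the gap remains polynomial for $n^{1/2-\varepsilon}$ levels. Table 1 collects these bounds. The lower bounds are unconditional statements about this LP and its lifts, and are not hardness results for MinBudget.

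| Relaxation | Earlier bounds [2] | This paper |
|---|---|---|
| LP, $n$ nodes | $\Omega(\log n)$, $O(\sqrt n)$ | $\Theta(n^{1/4})$ |
| LP, acyclic graphs of depth $\ell$ | $\Omega(\log \ell)$ | $\Theta(\sqrt\ell)$ |
| Sherali–Adams, level $1\le r\le n^{2/5}$ | $O(\sqrt n)$ | $\Theta(\min\{n^{1/4},(n/r)^{1/3}\})$ |
| Lasserre, level $r$ | $O(\sqrt n)$ | $\Omega(n^{1/4}/\sqrt{r+1})$, $O(n^{1/4})$ |

**Table 1.** Worst-case integrality gaps of the path LP for MinBudget and of its lifts.

**Related Work.** MinBudget is well understood on trees. Chalermsook and Chuzhoy [5] showed that the LP gap there is $\Theta(\log^* n)$. Adjiashvili, Baggio and Zenklusen [1] obtained a constant ratio by combining the LP with enumeration in the first time-steps, and our Sherali–Adams upper bound also treats the first steps separately. Blauth, Nöbel and Zenklusen [4] reached the optimal ratio of $2$.

Less is known beyond trees. The logarithmic bounds for layered graphs appear in both [2] and [5]. Lee [10] ruled out constant ratios under a variant of the Unique Games Conjecture. For general graphs, we know of no published improvement to either bound of [2] on the gap, or to the $O(\sqrt n)$ ratio.

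Polynomial LP gaps are known for the static problem of length-bounded cuts [3], and Lee [10] uses such instances to prove bicriteria hardness. In that problem, delay does not increase the budget. The lane structure of Figure 1 also comes from work on length-bounded cuts. It is a node version of a chain of the *T-fractals* that Fluschnik, Hermelin, Nichterlein and Niedermeier [6] use for kernelization lower bounds. The fact that each deletion adds at most one step is their Lemma 4. Our additions are the lane-by-lane fractional schedule, its analysis, and the gate that turns delay into a gap in the budget.

Our rounding algorithm follows the plan of [2], which is to apply a threshold and then add a static cut. The improvement comes from bounding that cut by the LP solution and from spreading it over several steps. Our hierarchy lower bounds use the moments of an actual distribution whose samples are infeasible. This device has been used for other problems, for example in [13, Appendix G.6]. For other work on the Firefighter problem, see the survey [7].

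## 2 Formal description of the model

An instance is a directed graph $G=(V,E)$ with $n$ nodes, a source $s$ and a sink $t\neq s$. An undirected edge counts as two arcs. We assume that $t$ is reachable from $s$ and that $(s,t)\notin E$. Protecting a set of nodes reduces to this form by joining the set to a new sink [2]. Let $U=V\setminus\{s,t\}$ and $[n]=\{1,\dots,n\}$. All paths are simple. The *depth* $\ell$ is the largest number of interior nodes on an $s$-$t$ path.

**Definition 1.** *A strategy is a set $\Psi\subseteq U\times[n]$. It has budget $B$ if it contains at most $B$ pairs $(v,\tau)$ for each $\tau$.*

At step $0$ only $s$ is infected. In step $\tau\ge1$, every uninfected node $v$ with $(v,\tau)\in\Psi$ is first vaccinated. Then every unvaccinated out-neighbor of an infected node becomes infected. Pairs that name an already infected node have no effect and can be discarded. We write $\mathrm{OPT}$ for the least budget of a strategy under which $t$ is never infected.

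For a path $P=(s,v_1,\dots,v_m,t)$, let
$$D(P)=\{(v_i,\tau):1\le\tau\le i\le m\}.$$
A strategy saves $t$ if and only if it meets every $D(P)$. Indeed, if it misses $D(P)$, then by induction each $v_i$ is infected by step $i$. Conversely, if $t$ is infected, tracing the infection back gives a path on which each $v_i$ is infected exactly at step $i$. The strategy misses $D(P)$ for this path.

**The relaxation.** Let $Q(B)$ be the polytope defined by
$$\sum_{v\in U}x_v^\tau\le B\qquad\text{for all }\tau\in[n],\tag{1}$$
$$\sum_{(v,\tau)\in D(P)}x_v^\tau\ge1\qquad\text{for all $s$-$t$ paths }P,\tag{2}$$
$$0\le x_v^\tau\le1\qquad\text{for all }(v,\tau)\in U\times[n].\tag{3}$$
Let $\mathrm{LP}=\min\{B:Q(B)\ne\emptyset\}$. This is the value of the program (Primal) of [2], which can be solved in polynomial time. The upper bounds in (3) and the variables with $\tau>\ell$ do not affect the value.

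Since $\mathrm{LP}$ can be far below $1$ for trivial reasons, we follow [2] in comparing with $\lceil\mathrm{LP}\rceil$. The *integrality gap* of an instance is $\mathrm{OPT}/\lceil\mathrm{LP}\rceil$.

## 3 The Linear Program

We first describe the graphs used in all our lower bounds, and then give the matching rounding algorithm. Complete proofs are in Appendix C.

### 3.1 The Construction and its Properties

Fix integers $q\ge1$ and $\beta\ge B\ge1$. The relaxation will use budget $B$, and budget $\beta$ will be too small for an integral strategy. Put
$$W=10\beta q,\qquad k=\lceil\log_2(10\beta/B)\rceil,$$
so that $k\ge 4$ and $10\beta/B\le2^k<20\beta/B$.

For $0\le j\le k$, the *intervals of lane $j$* are the closed intervals $[i2^{-j},(i+1)2^{-j}]$ with $0\le i<4q2^j$. They tile $[0,4q]$. Besides $s$ and $t$, the graph $G(\beta,B,q)$ has the following nodes:

- a *cluster* of $2\beta$ nodes for each interval of each lane $j<k$;
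- a cluster of $W$ nodes for each interval of lane $k$;
- a *gate* $Z$ of $W$ nodes.

It has all arcs

- from $s$ to the clusters whose interval starts at $0$;
- from the cluster of $I$ to the cluster of $J$, whenever the right endpoint of $I$ is the left endpoint of $J$;
- from the clusters whose interval ends at $4q$ to $Z$, and from $Z$ to $t$.

This graph is acyclic. Its *undirected version* is obtained by forgetting the directions. Let $L_j$ be the set of nodes in lane $j$, so that $|L_j|=8\beta q2^j$ for $j<k$.

**Lemma 1.** *Both versions of $G(\beta,B,q)$ have at most $1000\beta^2q^2/B$ nodes and satisfy $\mathrm{OPT}>\beta$.*

For $0\le j<k$, let *phase $j$* consist of the steps $jq+1,\dots,(j+1)q$. All our fractional solutions come from the following random strategy.

**The strategy Sweep.**

1. In each step of phase $j$, choose a uniformly random $B$-element subset of $L_j$ to vaccinate. The choices in different steps are independent.
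2. In steps $kq+1,\dots,(k+2^k)q$, vaccinate all of $Z$ in a fixed order, at most $B$ nodes per step.

The second part is possible because $W\le Bq2^k$. All these steps lie in $[n]$, since $(k+2^k)q\le 4q2^k\le\ell$.

Call a path $P=(s,v_1,\dots,v_m,t)$ *long* if $m>(k+2^k)q$, and *short* otherwise. Since $v_m\in Z$, every outcome of Sweep meets $D(P)$ when $P$ is long. For $j<k$, let
$$A_j(P)=\{v_i\in L_j: i>(j+1)q\}$$
be the set of nodes of lane $j$ that $P$ visits after phase $j$. The next lemma says that a short path must travel a substantial distance in lanes that have already been treated.

**Lemma 2.** *In both versions of $G(\beta,B,q)$, every short path $P$ satisfies*
$$\sum_{j<k}\frac{|A_j(P)|}{|L_j|}\ge\frac1{8\beta}.\tag{4}$$

### 3.2 Lower Bound for the LP

**Theorem 1.** *For all integers $n$ and $B$ with $1\le B\le n-2$, there is an $n$-node instance with*
$$\mathrm{LP}\le B\qquad\text{and}\qquad\mathrm{OPT}>\tfrac1{17}B^{3/4}n^{1/4}.$$
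*It can be taken undirected, or directed and acyclic. For every $\ell\ge1$, there is a directed acyclic instance of depth at most $\ell$ with $\mathrm{LP}\le1$ and $\mathrm{OPT}>\sqrt\ell/26$.*

(Proof Sketch) By Lemma 2, Sweep hits each short path at least $qB/(8\beta)$ times in expectation. Its marginals therefore lie in $Q(B)$ when $q=\lceil8\beta/B\rceil$. With this choice the graph has $O(\beta^4/B^3)$ nodes.

### 3.3 A Matching Approximation for MinBudget

For $x\in Q(B)$, let $y_v(i)=\sum_{\tau\le\min\{i,n\}}x_v^\tau$. By (1),
$$\sum_{v\in U}y_v(i)\le Bi.\tag{5}$$
An *infection path* of a strategy is a path $(s,v_1,\dots,v_i)$, with $i\ge0$ and all $v_j\in U$, such that each $v_j$ is infected exactly at step $j$. Its *length* is $i$ and its *weight* is $\sum_{j\le i}y_{v_j}(j)$. If the infection collects little weight in the first steps, a small static cut suffices to stop it.

**Lemma 3.** *Let $x\in Q(B)$ and $h\in[n]$. Let $\Psi_0$ be a strategy whose infection paths of length at most $h-1$ all have weight at most $1/2$. Then we can find in polynomial time a set $X\subseteq U$ with*
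$$|X|\le\min\{2Bh+\sqrt{8nB},\ 2B\ell\}$$
*such that $\Psi_0$, together with any schedule that vaccinates $X$ during steps $1,\dots,h$, saves $t$.*

**Theorem 2.** *Given any instance, an integer $B\ge1$ and $x\in Q(B)$, we can find in polynomial time a strategy that saves $t$ with budget at most*
$$\min\{5B^{3/4}n^{1/4},\ 4B\sqrt\ell\}+5B.$$

(Proof Sketch) We vaccinate each node by the time its fractional dose reaches $1/(2h)$. This takes budget $2hB$ and gives the hypothesis of Lemma 3. The set $X$ takes a further $\lceil|X|/h\rceil$ vaccinations per step, and we choose $h$ to balance the two terms.

Taking $B=1$ in Theorem 1 and $B=\lceil\mathrm{LP}\rceil$ in Theorem 2 gives our main result.

**Corollary 1.** *The worst-case integrality gap is $\Theta(n^{1/4})$ on $n$-node graphs, whether directed, directed acyclic or undirected. On directed acyclic graphs of depth at most $\ell$ it is $\Theta(\sqrt\ell)$. MinBudget has a polynomial-time $(5n^{1/4}+5)$-approximation.*

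## 4 Lift-and-Project Relaxations

Let $\mathrm{SA}_r$ be the least integer $B\ge1$ for which level $r$ of the Sherali–Adams hierarchy over (1)–(3) is feasible. Define $\mathrm{Las}_r$ in the same way for the Lasserre hierarchy. Appendix B recalls the definitions. Both numbers lie between $\lceil\mathrm{LP}\rceil$ and $\mathrm{OPT}$. Since $B$ is fixed before lifting, the budget constraints are lifted along with the path constraints. Complete proofs are in Appendix D.

### 4.1 The Sherali–Adams Hierarchy

**Theorem 3.** *Let $n\ge3$ and $1\le r<n$.*

*(a) Every $n$-node instance satisfies $\mathrm{OPT}/\mathrm{SA}_r\le10\min\{n^{1/4},(n/r)^{1/3}\}$.*

*(b) There are $n$-node instances, both undirected and directed acyclic, with*
$$\mathrm{OPT}/\mathrm{SA}_r=\Omega\big(\min\{n^{1/4},\ (n/r)^{1/3},\ n^{1/2}/r^{3/4}\}\big).$$

*In particular, for $r\le n^{2/5}$ the worst-case ratio is $\Theta(\min\{n^{1/4},(n/r)^{1/3}\})$.*

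(Proof Sketch) For (a), conditioning on $r$ variables makes the first $\lfloor r/B\rfloor$ steps integral, after which Lemma 3 applies. This is effective when $B$ is small, and Theorem 2 is effective when $B$ is large. For (b), each phase of Sweep makes $qB$ random vaccinations. Fixing a few variables has little effect on the expected number that hit a given path.

### 4.2 The Lasserre Hierarchy

**Theorem 4.** *For all $n\ge3$ and $r\ge0$, there are $n$-node instances, both undirected and directed acyclic, with*
$$\mathrm{Las}_r=1\qquad\text{and}\qquad\mathrm{OPT}>\frac{n^{1/4}}{16\sqrt{3r+2}}.$$

(Proof Sketch) We lengthen the phases until Sweep hits each short path at least $3r+2$ times in expectation. Reweighting by the square of a polynomial of degree $r$ cannot bring this expectation below $1$.

## A Open Problems

Our Sherali–Adams bounds do not match beyond level $n^{2/5}$, and our Lasserre bounds match only for constant $r$. Does the worst-case Lasserre gap drop below order $n^{1/4}$ as soon as $r$ grows?

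The strength of a hierarchy depends on the formulation being lifted. One can also describe MinBudget with extra variables that record whether each node is infected by each step. Theorems 3(b) and 4 do not cover lifts of that formulation, and it would be interesting to know whether a few levels of it remove the polynomial gap.

## B Background on Lift-and-Project Hierarchies

We write $x_e$ for $x_v^\tau$ when $e=(v,\tau)$, and reduce all polynomials by the rule $x_e^2=x_e$. A *literal* is $x_e$ or $1-x_e$. Write each constraint in (1)–(3) as $g\ge0$, with $g$ affine.

**Sherali–Adams [12].** A level-$r$ solution is a linear functional $\Lambda$ on polynomials of degree at most $r+1$ such that:

1. $\Lambda[1]=1$;
2. $\Lambda[gM]\ge0$ for every constraint $g$ and every product $M$ of at most $r$ literals.

Taking $M=1$ shows that the vector $(\Lambda[x_e])_e$ lies in $Q(B)$.

**Lasserre [9].** A level-$r$ solution is a linear functional $\Lambda$ on polynomials of degree at most $2r+2$ such that:

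1. $\Lambda[1]=1$;
2. $\Lambda[f^2]\ge0$ whenever $\deg f\le r+1$;
3. $\Lambda[gf^2]\ge0$ for every constraint $g$, whenever $\deg f\le r$.

**Orthogonal decomposition** (see [11, Chapter 8]). Let $\omega_1,\omega_2,\dots$ be finitely many independent random variables with finite ranges, and let $\mathbb E_\tau$ denote averaging over $\omega_\tau$ alone. Every real function $f$ of these variables is the sum of the pairwise orthogonal functions
$$f_S=\prod_{\tau\in S}(\mathrm{Id}-\mathbb E_\tau)\prod_{\tau\notin S}\mathbb E_\tau\,f,$$
and $f-\mathbb E_\tau f=\sum_{S\ni\tau}f_S$. Suppose $f$ is a sum of functions that each depend on at most $r$ of the variables. Then $f_S=0$ for $|S|>r$, and so
$$\sum_\tau\mathbb E\big[(f-\mathbb E_\tau f)^2\big]=\sum_S|S|\,\mathbb E[f_S^2]\le r\,\mathbb E[f^2].\tag{6}$$

## C Proofs from Section 3

**Proof of Lemma 1**

The number of nodes is
$$2+W+8\beta q(2^k-1)+4q2^kW\ \le\ 2+2\beta q+48\beta q^22^k\ \le\ 50\beta q^22^k\ \le\ 1000\beta^2q^2/B.$$

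Let $\Psi$ have budget $\beta$, and let $S$ be the set of nodes that it names in steps $1,\dots,8q+1$. Then $|S|\le(8q+1)\beta<W$. Call an interval *closed off* if its whole cluster lies in $S$. No interval of lane $k$ is closed off, and $Z\not\subseteq S$. The other clusters have $2\beta$ nodes each, so at most $\lfloor(8q+1)/2\rfloor=4q$ intervals are closed off.

Start with the tiling of $[0,4q]$ by the $4q$ intervals of lane $0$. While the tiling contains an interval that is closed off, replace that interval by its two halves. Each replacement adds one tile, and no interval is replaced twice. We end with at most $8q$ tiles, none of them closed off.

Choose a node outside $S$ from the cluster of each tile, from left to right, and then a node of $Z\setminus S$. This gives an $s$-$t$ path $P$ in both versions of the graph. It has at most $8q+1$ interior nodes, none of them in $S$. Hence $\Psi\cap D(P)=\emptyset$, and $\Psi$ does not save $t$. ∎

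**Proof of Lemma 2**

It suffices to treat the undirected version. Let $v_1,\dots,v_{m'}$ be the interior nodes of $P$ that precede its first node in $Z$. Each $v_i$ belongs to the cluster of some interval $I_i$. We have $0\in I_1$ and $4q\in I_{m'}$, and consecutive intervals share an endpoint. Their union is therefore all of $[0,4q]$, and their lengths satisfy
$$\sum_{i\le m'}|I_i|\ge4q.$$

We bound the contribution of those $v_i$ that lie in none of the sets $A_j(P)$.

- Suppose $jq<i\le(j+1)q$ with $j<k$. If $v_i$ were in a lane $j'<j$, then $i>(j'+1)q$ would put it in $A_{j'}(P)$. So $|I_i|\le2^{-j}$.
- Suppose $i>kq$. For the same reason, $v_i$ is in lane $k$. Since $P$ is short, there are at most $q2^k$ such indices.

These nodes contribute at most $\sum_{j<k}q2^{-j}+q2^k\cdot2^{-k}<3q$. The remaining nodes thus contribute at least $q$, which gives $\sum_{j<k}2^{-j}|A_j(P)|\ge q$. Dividing by $8\beta q$ gives (4). ∎

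**Proof of Theorem 1**

Regard the variables $x_e$ as the indicators of the random strategy Sweep. Every outcome satisfies (1) and (3), and satisfies (2) for all long paths. For a short path $P$, define
$$N_P=\sum_{j<k}\ \sum_{\tau\text{ in phase }j}\ \sum_{v\in A_j(P)}x_v^\tau.$$
Every pair $(v,\tau)$ in this sum lies in $D(P)$, so the left side of (2) is at least $N_P$. By Lemma 2,
$$\mathbb E[N_P]=qB\sum_{j<k}\frac{|A_j(P)|}{|L_j|}\ge\frac{qB}{8\beta}.\tag{7}$$
Take $q=\lceil8\beta/B\rceil\le9\beta/B$. Then $\mathbb E[x]\in Q(B)$, so $\mathrm{LP}\le B$. By Lemma 1, $\mathrm{OPT}\ge\beta+1$, and the graph has at most $81000\beta^4/B^3\le(17\beta)^4/B^3$ nodes.

Given $n$ and $B$, set $\beta=\lfloor B^{3/4}n^{1/4}/17\rfloor$. If $\beta\ge B$, use the graph above. If $\beta<B$, use $B$ disjoint $s$-$t$ paths with one interior node each, for which $\mathrm{LP}=\mathrm{OPT}=B\ge\beta+1$. In either case, add isolated nodes to reach exactly $n$ nodes.

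For the last statement take $B=1$, $\beta=\lfloor\sqrt\ell/26\rfloor$ and $q=8\beta$. If $\beta\ge1$, the directed version has depth
$$4q2^k+1\le32\beta(20\beta-1)+1\le640\beta^2\le\ell.$$
If $\beta=0$, a path with one interior node suffices. ∎

**Proof of Lemma 3**

Run the process under $\Psi_0$. Let $R$ be the set of nodes infected by the end of step $h-1$, and let $F\subseteq R$ be the set of those infected exactly at step $h-1$. By (2), an infection path that ends at an in-neighbor of $t$ has weight at least $1$, so its length exceeds $h-1$. Hence $t\notin R$, and no arc leads from $R$ to $t$.

An *escape* is a path $(u_0,u_1,\dots,u_m,t)$ with $u_0\in F$ and $u_1,\dots,u_m\in U\setminus R$. Every escape has $m\ge1$. Let $X\subseteq U\setminus R$ be a smallest set meeting all escapes. It can be found by one minimum cut computation. By Menger's theorem, there is a family of $|X|$ escapes with pairwise disjoint interiors.

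We first bound the size of this family. Given an escape, put an infection path from $s$ to $u_0$ in front of it. That infection path lies in $R$, so the result is a simple $s$-$t$ path, on which $u_i$ has position $h-1+i$. Constraint (2) and the hypothesis give
$$\sum_{i=1}^m y_{u_i}(h-1+i)\ge\tfrac12.\tag{8}$$
All positions are at most $\ell$, and each $y_v$ is nondecreasing. Summing (8) over the family and using (5) gives $|X|\le2B\ell$.

Now let $H=\sqrt{n/(2B)}$. At most $n/H$ escapes in the family have more than $H$ interior nodes. On the others, all positions are at most $h+\lfloor H\rfloor$, so by (8) and (5) there are at most $2B(h+H)$ of them. Therefore
$$|X|\le2Bh+2BH+n/H=2Bh+\sqrt{8nB}.$$

It remains to check that $t$ is saved. Since $X\cap R=\emptyset$, the added vaccinations do not change which nodes are infected in each of the steps $1,\dots,h-1$. All of $X$ is vaccinated before the infection moves in step $h$, so no node of $X$ is ever infected. If $t$ were infected, tracing the infection back to step $h-1$ would give an escape consisting of infected nodes. This escape would avoid $X$, a contradiction. ∎

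**Proof of Theorem 2**

Fix $h\in[n]$. For $i\in[n]$, let $S_i=\{v\in U:y_v(i)\ge1/(2h)\}$. These sets increase with $i$, and $|S_i|\le2hBi$ by (5). List the nodes of $S_1$, then those of $S_2\setminus S_1$, and so on. Let $\Psi_0$ take $2hB$ nodes per step from this list. It names every node of $S_i$ by step $i$.

A node $v$ that is infected exactly at step $j$ was not named by step $j$, so $y_v(j)<1/(2h)$. Every infection path of length at most $h-1$ thus has weight at most $1/2$. Apply Lemma 3, and spread $X$ evenly over the first $h$ steps. The resulting strategy saves $t$ with budget at most
$$2hB+1+\min\Big\{2B+\frac{\sqrt{8nB}}h,\ \frac{2B\ell}h\Big\}.$$
For $h=\lceil(2n/B)^{1/4}\rceil$, this is at most $2^{9/4}B^{3/4}n^{1/4}+4B+1$, and $2^{9/4}<5$. For $h=\lceil\sqrt\ell\rceil$, it is at most $4B\sqrt\ell+2B+1$. The algorithm tries every $h\in[n]$ and returns the best strategy, so it need not know $\ell$. ∎

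## D Proofs from Section 4

In both lower bounds, $\Lambda$ is the expectation under Sweep on $G(\beta,B,q)$. Clearly $\Lambda[1]=1$ and $\Lambda[f^2]\ge0$. If a constraint $g\ge0$ holds in every outcome, then all its lifted inequalities hold as well. So we only need to check the lifts of (2) for short paths $P$. For these we have $g\ge N_P-1$ in every outcome. Adding isolated nodes, with all new variables set to zero, does not affect the arguments.

**Proof of Theorem 3(a)**

Let $B=\mathrm{SA}_r$ and $h=\lfloor r/B\rfloor+1$. Then $r/B<h\le n$. Call a variable $x_v^\tau$ *early* if $\tau\le h-1$.

*Claim.* Some $x\in Q(B)$ has all its early variables in $\{0,1\}$.

*Proof.* We use the standard conditioning operation. Suppose that $\Lambda$ is a solution at level $\rho\ge1$ and that $0<\Lambda[x_e]<1$. Define $\Lambda'[f]=\Lambda[x_ef]/\Lambda[x_e]$. Directly from the definition, $\Lambda'$ is a solution at level $\rho-1$, and $\Lambda'[x_e]=1$. If a literal $M$ has $\Lambda[M]=0$, then $0\le\Lambda[x_eM]\le\Lambda[M]=0$. So variables of value $0$ or $1$ keep their values.

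Start at level $r$, and condition on fractional early variables until none remains or $r$ conditionings have been made. In the second case, at least $r\ge B(h-1)$ early variables equal $1$. By (1) the early variables sum to at most $B(h-1)$, so all the others equal $0$. In both cases the values of the variables under the final functional give the required point. □

Let $\Psi_0$ consist of the pairs whose variables are early and equal to $1$. It has budget $B$. A node $v$ infected exactly at step $j\le h-1$ has $y_v(j)=0$, so Lemma 3 applies. It gives
$$\mathrm{OPT}\le B+\Big\lceil2B+\frac{\sqrt{8nB}}h\Big\rceil\le4B+\frac{B\sqrt{8nB}}r.$$
Combining this with Theorem 2,
$$\frac{\mathrm{OPT}}B\le5+5\min\Big\{\Big(\frac nB\Big)^{1/4},\ \frac{\sqrt{nB}}r\Big\}.$$
The minimum is at most $n^{1/4}$. Since $\min\{a,b\}\le a^{2/3}b^{1/3}$, it is also at most
$$(n/B)^{1/6}(nB)^{1/6}r^{-1/3}=(n/r)^{1/3}.$$
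Both bounds are at least $1$, which proves (a). ∎

**Proof of Theorem 3(b)**

*Claim.* If $qB\ge16\beta$, $qB\ge4r$ and $q^2\ge4r$, then both versions of $G(\beta,B,q)$ have $\mathrm{SA}_r\le B$.

*Proof.* Let $P$ be short. A product of at most $r$ literals is the indicator of an event $\mathcal E$ that prescribes the values of at most $r$ variables. If $\Pr[\mathcal E]=0$, the lifted inequality is trivial. Otherwise it suffices to show that $\mathbb E[N_P\mid\mathcal E]\ge1$.

Let $\tau$ be a step of phase $j$, and let $u_\tau$ be the number of variables of step $\tau$ that $\mathcal E$ prescribes to be $1$. The steps are independent, and $\mathcal E$ is an intersection of events about single steps. So, given $\mathcal E$, the set chosen at step $\tau$ consists of these $u_\tau$ nodes and a uniformly random set of $B-u_\tau$ nodes of $L_j$ whose variables are not prescribed. Hence
$$\mathbb E[x_v^\tau\mid\mathcal E]\ge\frac{B-u_\tau}{|L_j|}$$
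for every $v\in L_j$, unless $x_v^\tau$ is prescribed to be $0$.

There are at most $r$ such exceptions over all steps, and for each of them the right side is at most $B/|L_0|=B/(8\beta q)$. Also, the numbers $u_\tau$ sum to at most $r$ in each phase. Summing over the terms of $N_P$ and applying Lemma 2, we get
$$\begin{aligned}
\mathbb E[N_P\mid\mathcal E]&\ge(qB-r)\sum_{j<k}\frac{|A_j(P)|}{|L_j|}-\frac{rB}{8\beta q}\\
&\ge\frac{qB}{8\beta}\Big(1-\frac r{qB}-\frac r{q^2}\Big)\ \ge\ 2\cdot\frac12=1.\qquad\square
\end{aligned}$$

For an integer $\alpha\ge1$, set
$$q=\max\{16\alpha,\lceil2\sqrt r\rceil\},\qquad B=\lceil4r/q\rceil,\qquad\beta=\alpha B.$$
The three conditions of the claim hold, so Lemma 1 gives $\mathrm{OPT}/\mathrm{SA}_r>\alpha$. The number of nodes is at most
$$1000\alpha^2Bq^2\le1000\alpha^2(q^2+4rq)=O(\alpha^4+\alpha^3r+\alpha^2r^{3/2}).$$
This is at most $n$ for
$$\alpha=\big\lfloor c\min\{n^{1/4},(n/r)^{1/3},n^{1/2}/r^{3/4}\}\big\rfloor,$$
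where $c>0$ is a sufficiently small absolute constant. If this formula gives $\alpha=0$, then (b) is trivial, because the ratio is always at least $1$.

Finally, $(n/r)^{1/3}\le n^{1/2}/r^{3/4}$ holds exactly when $r\le n^{2/5}$. In this range (a) and (b) match. ∎

**Proof of Theorem 4**

Let $\beta=\lfloor n^{1/4}/(16\sqrt{3r+2})\rfloor$. If $\beta=0$, a path with one interior node suffices. Otherwise take $B=1$ and $q=8\beta(3r+2)$. By Lemma 1, $\mathrm{OPT}\ge\beta+1$, and the graph has at most $64000\beta^4(3r+2)^2\le n$ nodes. It remains to show that
$$\mathbb E[N_Pf^2]\ge\mathbb E[f^2]$$
for every short path $P$ and every polynomial $f$ of degree at most $r$.

For $\tau\le kq$, let $\omega_\tau$ be the single node that Sweep chooses at step $\tau$. These random variables are independent. Each $x_e$ is constant or is a function of one $\omega_\tau$, so (6) applies to $f$.

For $\tau$ in phase $j$, let $\xi_\tau$ be the indicator of the event $\omega_\tau\in A_j(P)$, and let $p_\tau=\mathbb E[\xi_\tau]\le1$. Then $N_P=\sum_\tau\xi_\tau$, and $\sum_\tau p_\tau\ge3r+2$ by (7).

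Fix $\tau$, and write $\bar f=\mathbb E_\tau f$ and $d_\tau=f-\bar f$. We use three facts:

- $f^2\ge\frac12\bar f^{\,2}-d_\tau^2$ in every outcome, because $\bar f^{\,2}=(f-d_\tau)^2\le2f^2+2d_\tau^2$;
- $\bar f$ is independent of $\xi_\tau$;
- $\mathbb E[\bar f^{\,2}]=\mathbb E[f^2]-\mathbb E[d_\tau^2]$.

Together with $0\le\xi_\tau\le1$, they give
$$\mathbb E[\xi_\tau f^2]\ \ge\ \frac{p_\tau}2\,\mathbb E[\bar f^{\,2}]-\mathbb E[d_\tau^2]\ \ge\ \frac{p_\tau}2\,\mathbb E[f^2]-\frac32\,\mathbb E[d_\tau^2].$$
Summing over $\tau$ and applying (6), we obtain
$$\mathbb E[N_Pf^2]\ge\Big(\frac{3r+2}2-\frac{3r}2\Big)\mathbb E[f^2]=\mathbb E[f^2].$$
So level $r$ is feasible with $B=1$, that is, $\mathrm{Las}_r=1$. ∎
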